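# High Bertrand Prices from Standard No-Regret Algorithms with Price-Dependent Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated Bertrand game with prices in $\{1/k,\dots,1\}$. No-external-regret learners can sustain high prices in this game, but the known examples follow an agreed script. We show that two standard algorithms can do so as well, if their per-price parameters and initial states are chosen suitably.

The first is the bandit algorithm Exp3.S with price-dependent share rates. In a duopoly with equal costs, continuous demand and a fine grid, it approximates every distribution of nonnegative industry profit that the no-regret condition allows. In particular, each firm can earn nearly the optimal $1/e$ share of monopoly profit. If share rates do not increase with the price and exploration is small, prices are competitive.

The second is projected gradient ascent with per-price step sizes that differ by a factor of at most $W$. Two such learners hold the price within $O(W\log 2W)$ grid steps of the higher of their costs, for any non-increasing demand that is positive just above that cost, whatever other firms do. This is tight up to the logarithm. With $W=O(k)$, equal-cost duopolists can earn a constant fraction of monopoly profit forever.

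## 1 Introduction

Bertrand argued that two sellers of the same good undercut each other until the price reaches cost. Observed prices are often far higher, and the discrepancy is called the Bertrand paradox. One proposed explanation is that firms learn from experience, so that their play need only have small regret.

Maiti, Liu, Jamieson and Ratliff (2026) examine this explanation for arbitrary non-increasing demand. They show that two no-swap-regret learners with equal costs compete, while two no-external-regret learners can earn a constant fraction of monopoly profit. Their high-price learners cycle through an agreed list of price pairs, and begin to learn only if the rival departs from it. For the usual adversarial learning algorithms, the known results point the other way: exponential weights and gradient ascent reach competitive prices. Maiti et al. therefore ask which properties of a learner, apart from its regret bound, decide the outcome.

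If only scripted learners could keep prices high, no-regret learning would explain little. This leads to our question:

> *Can a standard no-regret update rule sustain high Bertrand prices, and which of its parameters determine whether it can?*

### 1.1 Problem Setting

Each of $n\ge2$ firms posts a price in $\mathcal P=\{1/k,\dots,1\}$. The lowest posted price is the *transaction price*, and the firms posting it split the demand equally. Demand $f$ is non-increasing with values in $[0,1]$. Firm $i$ has cost $c_i\in[0,1)$, which is a multiple of $1/k$ except in Theorem 2.1 and Corollary 2.2. Its utility is $u_i$, and its profit from serving the whole market at price $x$ is $\sigma_i(x)=(x-c_i)f(x)$. We drop the index when costs are equal. Monotonicity of $f$ gives

$$\sigma_i(x)\ \ge\ \frac{x-c_i}{y-c_i}\,\sigma_i(y)\qquad(c_i<x\le y).\tag{1}$$

The game is repeated, and learners draw their prices independently given the past. A firm's *external regret* after $T$ rounds is the total profit of the best fixed price in hindsight minus its own total profit. We consider two families of learners.

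**Share learners.** These run Exp3.S (Auer et al., 2002), the bandit form of Fixed-Share (Herbster and Warmuth, 1998), with one share rate per price. For horizon $T$, put $\eta=T^{-1/2}$ and $K=\ln^2T$. The parameters are:

- an exploration rate $\delta\in(0,1)$;
- a *depth* $\theta(x)>0$ for each price, giving the share rate $\alpha(x)=e^{-K\theta(x)}$;
- an initial distribution $q_1\ge\alpha$.

In round $t$ the learner draws a price from $p_t=(1-\delta)q_t+\delta/k$ and observes only its own profit. It sets $g_t(x)$ equal to this profit divided by $p_t(x)$ at the drawn price, and to zero elsewhere. With $|\alpha|=\sum_x\alpha(x)$, it updates

$$q_{t+1}(x)=(1-|\alpha|)\frac{q_t(x)e^{\eta g_t(x)}}{\sum_yq_t(y)e^{\eta g_t(y)}}+\alpha(x).$$

Against any rival, its regret is at most $2\delta T+o(T)$ with probability $1-o(1)$ (Appendix B).

**Gradient learners.** These run projected gradient ascent (Zinkevich, 2003) with a weight $w(x)>0$ for each price and steps $\eta_t=\eta/\sqrt t$. The learner draws from $p_t$, observes the vector $g_t$ of its utilities against the rivals' realized prices, and updates

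$$p_{t+1}(x)=\big[p_t(x)+\eta_tw(x)(g_t(x)-\lambda_t)\big]^+,$$

where $\lambda_t$ makes the entries sum to one. This is projection in the norm $\|v\|_w^2=\sum_xv(x)^2/w(x)$, so the expected regret is $O(\sqrt T)$. We call $\max_xw(x)/\min_xw(x)$ the learner's *spread*.

### 1.2 Our Contributions

For share learners we prove a folk theorem (Theorem 2.1). In a symmetric duopoly with continuous demand and a fine grid, every distribution of nonnegative profit compatible with no regret is approximated by a stable price cycle. The firms never observe each other's prices. In contrast, share rates that do not increase with the price lead to competition from every initial state when exploration is small (Theorem 2.3).

For gradient learners we determine how the largest sustainable markup depends on the spread $W$. Under constant demand and zero cost, it lies between $\Omega(\min\{W,k\})$ and $O(W\log2W)$ grid steps (Theorems 2.4 and 2.5). The upper bound extends to general demand, unequal costs and arbitrary additional firms.

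In both families, then, high prices require unequal treatment of prices, and suitable unequal treatment suffices. Our high-price results are existence results: parameters and initial states are chosen for the market and differ between the firms.

### 1.3 Related Works

High-profit coarse correlated equilibria were constructed by Nadav and Piliouras (2010), and for all non-increasing demands by Maiti et al. (2026). Feldman, Lucier and Nisan (2016) found the extremal distribution, and with it the constant $1/e$, for the equivalent first-price auction. Nisan and Zerah (2026) treat logit demand. These results describe distributions of play and do not show that a standard algorithm produces them.

Mean-based algorithms, including Exp3, reach competitive outcomes in the Bertrand and auction models of Deng et al. (2022), Arunachaleswaran et al. (2024) and Bichler et al. (2024). For gradient ascent, Ahunbay and Bichler (2025) prove competition when profit is strictly concave and two firms share the lowest cost. Ahunbay, Zheng and Lin (2026) obtain the second-price outcome in first-price auctions where all buyers use gradient ascent, by eliminating bids iteratively. Theirs is the closest result to Theorem 2.4, and corresponds to $W=1$ with constant demand. Our proof of that theorem uses the projection case of the proximal regret bound of Cai et al. (2025).

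High prices have been reported for Q-learning (Calvano et al., 2020) and UCB (Hansen et al., 2021), which lack adversarial regret guarantees. Dominated strategies are known to survive under projection dynamics in specially built games (Sandholm et al., 2008). Our cycles resemble those of Maskin and Tirole (1988), whose firms are forward-looking. We pass between discrete and continuous time by the usual compactness method of stochastic approximation (Kushner and Yin, 2003).

## 2 Results

Section 2.1 treats share learners and Section 2.2 treats gradient learners. Complete proofs are in Appendix A.

### 2.1 Share learners

Consider a duopoly with common cost $c$ and a fixed continuous, non-increasing demand on $[0,1]$. Assume that the monopoly profit $\pi^*=\max_{[0,1]}\sigma$ is positive. The *industry profit* in a round is $\sigma$ evaluated at the transaction price. Call a distribution $G$ on $[0,\pi^*]$, with mean $\mu(G)$, *feasible* if

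$$s\,G([s,\infty))\le\tfrac12\mu(G)\qquad\text{for all }s>0.\tag{2}$$

On fine grids this condition is necessary for no regret, since a fixed price earns nearly the left side. It is also sufficient for share learners.

**Theorem 2.1.** *In this duopoly, let $G$ be feasible and $\varepsilon>0$. For all sufficiently large $k$ and all sufficiently small $\delta>0$, there are depths and initial distributions for two share learners such that, with probability tending to one as $T\to\infty$:*

- *the empirical distribution of industry profit is within $\varepsilon$ of $G$ in Wasserstein distance;*
- *each firm's average profit is within $\varepsilon$ of $\mu(G)/2$.*

*The same holds for all admissible initial distributions whose entries differ from the chosen ones by factors bounded by a fixed power of $T$.*

*Proof sketch.* The share step limits how far a price can fall behind. A price at this limit returns to use once it has made up a gap set by its depth, so the depths act as timers. We choose them so that the firms descend a ladder of prices together. At the bottom one firm is undercut and sells only when its rival explores. It then prefers the top price, and the rival follows it up. All timers but one are reset in each cycle, which makes the cycle stable. ∎

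**Corollary 2.2.** *In this duopoly, for every $\varepsilon>0$ and all large $k$, there are two share learners, with $\delta$ and depths depending on $T$, that have expected regret $o(T)$ against every rival and each earn at least $(1/e-\varepsilon)\pi^*$ per round against each other, with probability tending to one. No two no-external-regret learners have long-run expected industry profit above $(2/e+\varepsilon)\pi^*$.*

Under constant demand and zero cost, the average price is thus about 74% of the monopoly price. The construction gives the top of the ladder a larger share rate than some lower prices. Such a reversal is necessary.

**Theorem 2.3.** *Consider a duopoly with common cost $c$ and any non-increasing demand with $f(c+1/k)>0$. There is $\delta_0>0$, depending only on the game, with the following property. If both firms are share learners with $\delta\le\delta_0$ and with share rates that are non-increasing in the price, then from any initial distributions each firm prices above $c+2/k$ in at most $(\delta+o(1))T$ rounds, with probability tending to one.*

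This includes ordinary Exp3.S, whose share rates are all equal.

### 2.2 Gradient learners

We first bound the markup in terms of the spread.

**Theorem 2.4.** *Let $n\ge2$. Suppose firms 1 and 2 are gradient learners with spread at most $W$, that $c_1\le c_2$, and that $f(c_2+1/k)>0$. The other firms may behave arbitrarily. From any initial distributions, the expected fraction of rounds with transaction price above*

$$c_2+\frac{4W\log_2(4W)}{k}$$

*tends to zero. For $W=1$, this holds with the bound $c_2+2/k$.*

*Proof sketch.* Consider the highest recurring transaction price. Prices just below it earn more, so they must carry a corresponding amount of probability. This makes the next lower prices still more attractive to the rival. The tail probabilities therefore grow by a factor $1+1/W$ per grid step. After $O(W\log2W)$ steps, the highest price is the worst one in use, and gradient ascent removes it. ∎

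The nearly linear dependence on $W$ cannot be avoided.

**Theorem 2.5.** *There are absolute constants $C,\gamma_0>0$ with the following property. Consider a duopoly with common cost $c$, any non-increasing demand, and a price $c+m/k\in\mathcal P$ with $m\ge1$. There are two gradient learners with spread at most $Cm$, and with suitable step sizes and initial distributions, such that with probability at least $0.99$ both firms satisfy*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}u_i(x^{(t)})\ \ge\ \gamma_0\,\sigma(c+m/k).$$

In particular, gradient learners with spread $O(k)$ can earn a constant fraction of monopoly profit under every non-increasing demand. With $f\equiv1$ and $c=0$, spread at most $W$ supports an average price of $\Omega(\min\{W,k\})/k$.

*Proof sketch.* The firms rest at a low price with a little probability on a top price. These two small probabilities reinforce each other until both firms jump upward. A price war follows, in which each firm does better than any fixed price would. This keeps the prices with small steps from accumulating probability. The war erases each firm's top probability, but at different times, so the cycle can restart. ∎

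**Remark.** The constants in Theorem 2.5 come from an asymptotic construction, and $\gamma_0$ is extremely small. The theorem identifies the order of the markup and gives no estimate for markets of practical size.

## 3 Conclusion

The high prices allowed by the no-regret condition do not require scripted play. With suitable per-price parameters and initial states, Exp3.S attains the full range of nonnegative profit distributions in a symmetric duopoly on a fine grid, and gradient ascent attains a constant share of monopoly profit. Both compete when they treat prices alike. Knowing a firm's update rule and regret bound is therefore not enough to rule out high prices.

Several questions remain. Is the logarithm in Theorem 2.4 needed? Does Theorem 2.1 extend to more firms? Can methods that choose their own per-price steps, such as AdaGrad, enter these cycles without deliberate tuning?

## References

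- Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466.
- Ahunbay, M. Ş., Zheng, W. and Lin, T. (2026). Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108.
- Arunachaleswaran, E. R., Collina, N., Kannan, S., Roth, A. and Ziani, J. (2024). Algorithmic collusion without threats. arXiv:2409.03956.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Bichler, M., Durmann, J. and Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.
- Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y. and Zheng, W. (2025). Proximal regret and proximal correlated equilibria. arXiv:2511.01852.
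- Calvano, E., Calzolari, G., Denicolò, V. and Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*.
- Deng, X., Hu, X., Lin, T. and Zheng, W. (2022). Nash convergence of mean-based learning algorithms in first price auctions. *WWW*.
- Feldman, M., Lucier, B. and Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. *WINE*.
- Hansen, K., Misra, K. and Pai, M. (2021). Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science*.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning*.
- Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Maiti, A., Liu, J., Jamieson, K. and Ratliff, L. J. (2026). Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620.
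- Maskin, E. and Tirole, J. (1988). A theory of dynamic oligopoly, II. *Econometrica*.
- Nadav, U. and Piliouras, G. (2010). No regret learning in oligopolies: Cournot vs. Bertrand. *SAGT*.
- Nisan, N. and Zerah, E. (2026). Domination-avoiding learning agents cannot collude. arXiv:2606.01275.
- Sandholm, W., Dokumacı, E. and Lahkar, R. (2008). The projection dynamic and the replicator dynamic. *Games and Economic Behavior*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Omitted Proofs

Throughout, $U_i(x)$ is firm $i$'s expected utility from price $x$ against the rivals' current mixed strategies. We omit firm indices where possible.

### A.1 Continuous-time limits

In a duopoly, both algorithms can be written in terms of nonnegative *scores*:

$$z_{t+1}(x)=z_t(x)+\Delta_t\,(g_t(x)-\lambda_t)+e_t(x),\qquad e_t(x)\ge0.\tag{3}$$

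We regard round $t$ as lasting time $\Delta_t$.

**Lemma A.1.** *Consider a sequence of runs of (3) on a bounded time interval, with finitely many coordinates and with uniformly bounded $g_t$, $\lambda_t$ and initial scores. Suppose that, for some $\kappa\to0$ along the sequence:*

- *$\Delta_t\le\kappa$;*
- *$e_t(x)\le\kappa\Delta_t$ whenever $z_{t+1}(x)>\kappa$;*
- *all partial sums of $\Delta_t(g_t-U_t)$ are at most $\kappa$ in absolute value.*

*Along a subsequence, the scores converge uniformly to Lipschitz functions, and $\lambda$ and the mixed strategies converge weakly. Almost everywhere the limit satisfies*

$$\dot z(x)\ge U(x)-\lambda,\quad\text{with equality where }z(x)>0.\tag{4}$$

*Proof.* A score moves at bounded speed except in steps that end at a level at most $\kappa$. Hence $|z(t)-z(s)|\le O(|t-s|+\kappa)$. The Arzelà–Ascoli theorem and weak compactness give a convergent subsequence. The vector $U$ passes to the limit because it is linear in the rival's strategy. The cumulative sum of $e_t(x)$ converges to a non-decreasing function that is constant on intervals where the limiting score is positive. ∎

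We call a solution of (4) a *flow*. With $R_x(s,t)=\int_s^t(U(x)-\lambda)$, a flow obeys the reflection formula

$$z_x(t)=\max\Big\{z_x(t_0)+R_x(t_0,t),\ \max_{t_0\le s\le t}R_x(s,t)\Big\}.\tag{5}$$

For a gradient learner take $z=p/w$ and $\Delta_t=\eta_t$. Then $e_t(x)=0$ whenever $z_{t+1}(x)>0$.

For a share learner take $z=\theta+K^{-1}\ln q$ and $\Delta_t=\eta/K$. Then (3) holds with

$$\lambda_t=\frac1\eta\ln\frac{\sum_yq_t(y)e^{\eta g_t(y)}}{1-|\alpha|},\qquad e_t(x)=-\frac1K\ln\big(1-e^{-Kz_{t+1}(x)}\big).$$

Fix $\delta$ and $\theta$, let $T\to\infty$, and put $\kappa=K^{-1/4}$. We have $|g_t|\le k/\delta$, $|\alpha|=o(\eta)$ and $e^{-K\kappa}=o(\kappa\eta)$. By Azuma's inequality and a union bound, with probability $1-o(1)$ the noise condition holds in all windows of a fixed length. We work on that event, where Lemma A.1 applies.

In a limiting share flow, $0\le z\le\theta$. Call $x$ *active* when $z(x)=\theta(x)$. Some price is always active, and $q$ is supported on active prices. An active score is at its maximum, so almost everywhere $\lambda=U(x)$ for each active $x$.

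### A.2 Proofs of Theorem 2.1 and Corollary 2.2

**The ladder.** Let $\Gamma(G)=\sup_{s>0}sG([s,\infty))-\mu(G)/2$. This function is convex. It changes by at most $2\xi$ if all values move by at most $\xi$, or if mass $\xi$ is relocated. It is negative for the distribution with masses proportional to $1,10^2,10^4$ on $\pi^*,10^{-2}\pi^*,10^{-4}\pi^*$.

Mix a little of this distribution into $G$ and round to a fine geometric grid. This gives levels $\pi^*>s_0>\dots>s_{N+1}>0$ with $s_{n+1}>\frac34s_n$, and positive masses $\tau_0,\dots,\tau_N$ on $s_0,\dots,s_N$. The resulting distribution has $\Gamma<0$ and is at distance less than $\varepsilon/2$ from $G$.

Fix $\tilde x<1$ with $\sigma(\tilde x)>s_0$. By adding low levels of tiny mass, we may assume

$$s_N<\tfrac12s_0(1-\tilde x).\tag{6}$$

Let $x_n$ be the lowest grid price with $\sigma(x_n)\ge s_n$. For large $k$ we have $\tilde x\ge x_0>\dots>x_{N+1}$, and $\sigma(x_n)$ is arbitrarily close to $s_n$. Replace $s_n$ by $\sigma(x_n)$. All the strict inequalities persist, and $\sigma(x)\le s_n$ for every grid price $x\le x_n$.

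**The cycle.** Take $\zeta>0$ small, and then $\delta$ small. Consider the following schedule, of period $\ell=1+2\zeta$.

| Stage | Prices of firms 1 and 2 | Duration |
|---|---|---|
| tie $n$, for $n=0,\dots,N$ | $(x_n,x_n)$ | $\tau_n$ |
| undercut | $(x_{N+1},x_N)$ | $\zeta$ |
| raise | $(x_{N+1},x_0)$ | $\zeta$ |

For either firm, let $d_x(t)$ be the utility of $x$ minus that of its scheduled price. Both are evaluated against the rival's scheduled price mixed with exploration. In this subsection $R_x(s,t)=\int_s^td_x$. The schedule has two properties.

**(a)** *At each switch, the new price is strictly better than the old one against both the old and the new price of the rival.*

For downward switches this follows from $s_{n+1}>s_n/2$. For firm 1's move to $x_0$ it follows from $s_0/2>s_{N+1}$. When firm 2 moves to $x_0$, it sells only if firm 1 explores, and its gain is at least $\delta(s_0(1-\tilde x)-s_N)>0$ by (6).

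**(b)** *$R_x(0,\ell)<0$ for every price $x$.*

Ignore exploration and the two short stages. A price above $x_0$ earns nothing. Otherwise let $n\le N$ be the largest index with $x\le x_n$. Then $x$ earns at most $s_n(\tau_0+\dots+\tau_n)$, while the schedule earns $\frac12\sum_j\tau_js_j$. Hence $R_x(0,\ell)\le\Gamma+O(\zeta+\delta)<0$.

**The depths.** By (b), $z^*_x(t)=\sup_{s\le t}R_x(s,t)$ is finite and periodic, and it satisfies (5). Each price that a firm uses occupies one interval per period, on which $z^*_x$ is constant. Define $\theta(x)$ to be this constant. It is positive by (a). For an unused price put $\theta(x)=1+\max_tz^*_x(t)$.

We claim that $z_x^*<\theta(x)$ between successive uses of $x$.

For $x_0$, and for firm 1's price $x_{N+1}$, the drift $d_x$ between uses starts negative, ends positive and changes sign once. The claim follows for these prices.

Now let $x=x_n$ with $1\le n\le N$. During tie $j<n$ the drift is $s_n-s_j/2+O(\delta)$. It increases with $j$ and is positive for $j=n-1$. Thus $\theta(x_n)$ is bounded below independently of $\zeta$, and it suffices to prove the claim up to and including the start of tie 0. There are three cases.

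- If $n<N$, ties $n+1,\dots,N$ lower $z_x^*$ by an amount bounded below independently of $\zeta$. The two short stages raise it by only $O(\zeta)$.
- If $n=N$ and the firm is firm 2, the drift is negative during the raise stage by (a).
- If $n=N$ and the firm is firm 1, the drifts in the short stages are $s_N/2-s_{N+1}+O(\delta)$ and $s_N-s_{N+1}+O(\delta)$. The first is negative, and so is their sum because $s_{N+1}>\frac34s_N$. The score does not reach zero there, since $\zeta$ is small.

This proves the claim.

**Stability.** Place time 0 at the middle of tie $N$. We show that, for small $\gamma$, every share flow starting within $\gamma$ of $z^*(0)$ follows the schedule for time $\ell+O(\gamma)$ and ends exactly at $z^*(0)$.

Firm 1's nominal score for $x_{N+1}$ has positive slope near time 0. We can therefore label the starting time $t_0=O(\gamma)$ so that this score agrees with $z^*(t_0)$. For both firms only $x_N$ can be active, so its score agrees too. All remaining scores are within $O(\gamma)$ of $z^*(t_0)$.

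For each remaining price $x$ there is a time $t_x\le\ell$, earlier than its next use, such that

$$z^*_x(0)+R_x(0,t_x)<z^*_x(t_x).\tag{7}$$

Indeed, (b) says that $z_x^*$ is reflected at zero by a positive amount in each period. For an unused price, take $t_x=\ell$. For $x_n$ with $n<N$, the drift is negative from its last use to the end of tie $N$. If reflection occurs between that use and time 0, it continues after time 0. Otherwise it must occur between time 0 and the next use. Either way (7) holds.

By (5) and (7), as long as play follows the schedule, each remaining score stays within $O(\gamma)$ of $z_x^*$ and equals it from $t_x$ onward. Before $t_x$, the nominal score is bounded away from $\theta(x)$. So prices become active exactly at their scheduled times.

Just after such a time, only the old and new prices can be active. By (a) and (4), the new score minus the old score strictly increases, so the old price becomes inactive at once. Induction over the stages proves the stability statement.

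**The discrete process.** For $x\ne x_N$ set $q_1(x)=\exp(K(z^*_x(0)-\theta(x)))$, and put the remaining mass on $x_N$. The initial scores are $z^*(0)+o(1)$. This remains true when the entries change by fixed powers of $T$, because $\ln T=o(K)$.

For large $T$, whenever the scores are within $\gamma$ of $z^*(0)$, they return to within $\gamma$ of it after time $\ell+O(\gamma)$. In between, each $q_t$ differs from the scheduled point mass by $o(1)$ on average. Otherwise Lemma A.1, applied to a sequence of counterexamples, would contradict stability.

We concatenate these cycles and apply Azuma's inequality to the realized prices. Their empirical distribution is within $O(\zeta+\delta+\gamma)+o(1)$, in total variation, of the distribution with mass $\tau_n$ on $(x_n,x_n)$. This proves Theorem 2.1. ∎

*Proof of Corollary 2.2.* The distribution with $G([s,\infty))=\min\{1,\pi^*/(es)\}$ for $0<s\le\pi^*$ has mean $2\pi^*/e$ and is feasible. Apply Theorem 2.1 to it. For each small $\delta$ and all $T$ beyond some $T(\delta)$, the profit guarantee holds with probability at least $1-\delta$. So does the regret bound $3\delta T$ against any rival. Let $\delta\to0$ slowly enough that $T\ge T(\delta)$.

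For the upper bound, note that one firm earns at most half the expected industry profit. Given $s>0$, it could post the price one step below the lowest price with $\sigma\ge s$. This earns at least $s-o_k(1)$ whenever industry profit is at least $s$, and is never negative. So every limiting profit distribution, as $T\to\infty$ and then $k\to\infty$, satisfies (2). If its mean $\mu$ is positive, then

$$\mu\le\int_0^{\pi^*}\min\Big\{1,\frac{\mu}{2s}\Big\}\,ds=\frac\mu2\Big(1+\ln\frac{2\pi^*}{\mu}\Big).$$

Hence $\mu\le2\pi^*/e$. ∎

### A.3 Proof of Theorem 2.3

Measure prices and costs in grid steps, and consider any share flow. The hypothesis says that $\theta$ is non-decreasing.

While a price at most $c$ is active, $\lambda\le0$. Exploration bounds $U(c+1)$ away from zero, so the score of $c+1$ then grows at a positive rate. This can last only a bounded time. Once no price at most $c$ is active, $\lambda\ge0$ and the scores of those prices cannot increase. They stay inactive.

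Suppose that from some time on both firms' active prices lie in $(c,m]$, where $m\ge c+3$. Let $\omega$ be a distribution with full support on $\{c+1,\dots,m-1\}$ and with $\omega(m-1)\ge3/4$. By (1) and $\sigma(c+1)>0$, it earns strictly more than $m$ against every price in $(c,m]$. For small $\delta_0$ this remains true with exploration.

Put $y=z-\theta\le0$ and $D=y(m)-\langle\omega,y\rangle$. Where $z(m)>0$, (4) shows that $D$ decreases at a rate bounded away from zero. Where $z(m)=0$, some lower price in the support of $\omega$ is active, and all lower prices have $y\ge-\theta(m)$. There we have $D\le-\theta(m)\min_j\omega(j)$.

After a bounded time, therefore, $y(m)\le D<0$ forever. By induction, no price above $c+2$ is active after a time $t^*$ that is independent of the initial state.

Apply Lemma A.1 on consecutive windows of length $L$. The average mass of $q_t$ above $c+2$ is at most $t^*/L+o(1)$, and $L$ is arbitrary. Adding exploration and applying Azuma's inequality completes the proof. ∎

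### A.4 Proof of Theorem 2.4

Measure prices and costs in grid steps. Let $\Pi_{\mathcal C}$ be the $\|\cdot\|_w$-projection onto a closed convex set $\mathcal C$ of distributions, and put $V_t=\|p_t-\Pi_{\mathcal C}p_t\|_w^2$. Since projection onto the simplex is non-expansive,

$$V_{t+1}\le\|p_{t+1}-\Pi_{\mathcal C}p_t\|_w^2\le V_t-2\eta_t\langle g_t,\Pi_{\mathcal C}p_t-p_t\rangle+O(\eta_t^2).$$

Dividing by $\eta_t$ and summing gives $\sum_{t\le T}\langle g_t,\Pi_{\mathcal C}p_t-p_t\rangle\le O(\sqrt T)$, as in Cai et al. (2025).

Consider the triple formed by $p^1_t$, $p^2_t$ and the conditional joint law of the other firms' prices, at a uniformly random round $t\le T$. Let $\nu$ be any limit point of its distribution. Then

$$\mathbb E_\nu\langle U_i,\Pi_{\mathcal C}p^i-p^i\rangle\le0\qquad(i=1,2).\tag{8}$$

We call the integrand the *gain*. If it is almost surely nonnegative, then by (8) it is almost surely zero.

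Let $m$ be the largest transaction price with positive probability under $\nu$. Put $d=m-c_2$, $L=\lceil d/2\rceil-1$ and $A_l=(1+1/W)^l$. We derive a contradiction from

$$d\ge3\quad\text{and}\quad2A_L\ge d.\tag{9}$$

This suffices. For $W=1$, (9) holds for all $d\ge3$. In general $2A_L\ge2^{d/(2W)}$, which is at least $d$ when $d\ge4W\log_2(4W)$.

**Step 1: supports.** Call firm $i$ *live* if $U_i(c_i+1)>0$. A firm that is not live earns zero at all prices above its cost. Every set $\mathcal C$ below consists of distributions on such prices, so this firm's gain is always nonnegative.

Let $\mathcal C$ be the distributions on $(c_i,m]$. Projection moves the outside mass to this interval in proportion to the weights. By the choice of $m$, the outside mass almost surely earns at most zero. For a live firm with outside mass, the gain is positive. Hence a live firm is almost surely supported on $(c_i,m]$.

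Let $E$ be the event that the triple gives positive probability to transaction price $m$, so $\nu(E)>0$. Let $O$ be the probability that all other firms price at least $m$, with $O=1$ if $n=2$. On $E$ both learners are live, and $p^1(m),p^2(m),O>0$. Writing $i'$ for the other learner, on $E$ we have

$$U_i(m)\le\tfrac12\sigma_i(m)\,p^{i'}(m)\,O,\qquad U_i(j)\ge\sigma_i(j)\,p^{i'}((j,m])\,O\quad(c_i<j<m).\tag{10}$$

Off $E$, we have $p^i(m)U_i(m)=0$.

**Step 2: growth of the tails.** Suppose $f(m)>0$. We prove by induction that, almost surely on $E$,

$$p^i([m-l,m])\ge A_l\,p^i(m)\qquad(i=1,2;\ 0\le l\le L).\tag{11}$$

The case $l=0$ is trivial. Assume (11) for some $l<L$ and put $j=m-l-1$. Since $L<d/2$, (1) gives $\sigma_i(j)>\sigma_i(m)/2$. By (10),

$$U_i(j)>A_lU_i(m)\quad\text{on }E.\tag{12}$$

Let $\mathcal C$ be the distributions on $(c_i,m]$ with $A_lp(m)/w(m)\le p(j)/w(j)$. Let $\bar w$ be $w$ restricted to $(c_i,m]$ and normalized to sum to one. If a live firm violates the inequality, projection adds a positive multiple of

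$$\mathbf e_j-A_l\mathbf e_m+(A_l-1)\bar w.$$

Indeed, this is the inward normal within the space of vectors summing to zero. Only coordinate $m$ decreases, and it is nonnegative when equality is reached.

The gain is then at least a positive multiple of $U_i(j)-A_lU_i(m)$. This is positive on $E$ by (12). It is nonnegative off $E$, since a violation implies $p^i(m)>0$ and hence $U_i(m)=0$. So there is almost surely no violation on $E$. Thus $p^i(j)\ge A_lp^i(m)/W$, which gives (11) for $l+1$.

**Step 3: elimination.** On $E$ we have $U_2(j)\ge U_2(m)$ for all $c_2<j<m$, strictly for at least one $j$. If $f(m)=0$, this holds because firm 2 is live. Otherwise it holds strictly for $j\ge m-L$ by (12), and $L\ge1$. For smaller $j$, (1) and (9)–(11) give $U_2(j)\ge(2A_L/d)\,U_2(m)\ge U_2(m)$.

Now project firm 2's strategy onto the distributions on $(c_2,m-1]$. The gain is almost surely nonnegative and is positive on $E$. This contradicts (8). ∎

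### A.5 Proof of Theorem 2.5

We first construct a cycle on two fixed menus of prices, and then embed it in the grid.

**The menus.** Let $\varepsilon>0$ be small and put $\rho=\varepsilon^{-2}$. Until $\varepsilon$ is fixed, asymptotic notation refers to $\varepsilon\to0$. Define exponents

$$(b_2,\dots,b_{58})=(2,2,4,4,\dots,52,52,\ 53,\ 54,54,56,56).$$

The table lists the prices from highest to lowest. The *level* of a price is its value of $\sigma$.

| Price | In the menu of | Level | Weight |
|---|---|---|---|
| top | both firms | $h=\varepsilon^{-3/2}$ | $r\varepsilon^2/4$ |
| rung 0 | both firms | $s_0=1$ | $1/\varepsilon$ |
| rung 1 | firm 1 | $s_1=3/4$ | $1$ |
| rung $n$, $2\le n\le58$ | firm 1 for odd $n$, firm 2 for even $n$ | $s_n=(1-\varepsilon)^n\varepsilon^{b_n}$ | $1$ |
| bottom | both firms | $r=\varepsilon^2s_{58}/8$ | $r^{-2}$ |

For $n\le56$, the ratio $s_n/s_{n+2}$ lies between $1/\varepsilon$ and $(1+o(1))\rho$.

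A *menu flow* is a solution of (4) on these menus in which each $p=wz$ is a probability vector. Such flows exist on any submenus, by Lemma A.1 without noise. We use three facts.

**(F1)** For two flows, (4) gives

$$\frac{d}{dt}\sum_i\|p^i-\tilde p^i\|_w^2\le2\sum_i\langle p^i-\tilde p^i,U_i-\tilde U_i\rangle.$$

By Gronwall's inequality, flows are unique and depend Lipschitz-continuously on the initial state. In particular, a flow on submenus is the flow on the full menus as long as every omitted price has $U\le\lambda$.

**(F2)** Almost everywhere, $\lambda$ is the $w$-weighted average of $U$ over the support, and $U\le\lambda$ off the support. So $\lambda$ is at least the weighted average over any set containing the support. Rung $n\ge1$ gains mass at rate at most $s_n$.

**(F3)** The bottom earns $r(1-b/2)$, where $b$ is the rival's bottom mass. Because its weight is so large, $\lambda\ge U(\text{bottom})-o(r)$, with equality up to $o(r)$ when the bottom has mass. It gains mass only when $\lambda<r$, and hence at rate $O(r/\varepsilon)$.

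Let $Z_i$ be firm $i$'s top score and put $a=r\varepsilon^{1/2}/8$. Its top mass is $rZ_i/(4\rho)$, and its top price earns $aZ_{-i}$. Let $\Sigma$ be the set of states in which both firms use only top and bottom, and

$$\varepsilon^{-1}\le Z_1+Z_2\le\varepsilon^{-7/4}.$$

For a price $y$ in the rival's menu, define

$$J_i(y)=\sigma(y)\int p^{-i}(\{x\ge y\})\,dt.$$

This quantity will bound the earnings of the prices outside firm $i$'s menu.

**Lemma A.2.** *For small $\varepsilon$, every menu flow starting in $\Sigma$ reaches a state of $\Sigma$ with $Z_1+Z_2=\Theta(\varepsilon^{-3/2})$, within a time bounded in terms of $\varepsilon$. Over this interval each firm earns at least $\rho/2$, and*

$$\max_yJ_i(y)\le\int\lambda_i\,dt-(1-o(1))\rho.$$

*Proof.* All estimates are uniform over the starting state.

*Rest.* Suppose the top masses are at most $0.51r$ and the rung-0 masses are at most $r/10$. Every other rung then earns at most $\frac34(0.61r)$, while $\lambda_i=(\frac12+o(1))r$. These rungs stay empty.

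We have $\dot Z_i=aZ_{-i}+O(r)$, and $r=o(a/\varepsilon)$. So $Z_1+Z_2$ grows exponentially at rate $(1+o(1))a$, while $|Z_1-Z_2|\le\varepsilon^{-7/4}+O(r/a)=o(\rho)$.

Rung 0 stays empty until the top masses reach $(\frac12-o(1))r$. If they exceed $(\frac12+\xi)r$ for a fixed small $\xi>0$, rung 0 reaches mass $r/10$ within time $O(\varepsilon)$. Let $t_1$ be the first time either firm has that mass on rung 0. It follows that $t_1=O(a^{-1}\ln(1/\varepsilon))$ and

$$rt_1=o(\rho),\qquad Z_i(t_1)=(2+o(1))\rho,\qquad\int_0^{t_1}U_i(\text{top})=(2+o(1))\rho.\tag{13}$$

The remainder of the cycle will take time less than $4/r$. Over that time, $\dot Z_i\le aZ_{-i}$ implies the following.

- Top masses remain at most $(\frac12+o(1))r$.
- The top earns $O(a\rho)=o(s_{58})$ per unit time.
- Its total earnings, and so the total increase of each $Z_i$, are $O(\varepsilon^{-3/2})=o(\rho)$.

*Jump.* Let $M$ be the sum of the rung-0 masses, so $M(t_1)\ge r/10$. For time $o(1)$ after $t_1$, the other rungs have mass $o(1)$ and each top mass is $(\frac12+o(1))r$. While both bottoms have mass, (F3) gives

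$$\dot M\ge\varepsilon^{-1}\big(M/2-rM/2-o(r)\big)\ge M/(3\varepsilon).$$

Within time $O(\varepsilon\ln(1/r))=o(1)$, one firm therefore empties its bottom and has mass $1-o(1)$ on rung 0. By (F2) and (F3), it keeps that mass over any further time $o(1)$. Its rival earns at least $1/3$ on rung 0 and empties its own bottom within time $O(\varepsilon)$. Both firms now have mass $1-o(1)$ on rung 0.

*Step 1.* Over any bounded time, firm 2 keeps mass $1-o(1)$ on rung 0. For the first unit of time, firm 1 keeps at least $1/4-o(1)$ there. During that unit, rungs 0 and 1 earn at least $1/10$, while lower prices earn $o(1)$. By (F2), the leftover mass on lower prices drains at rate $\Omega(1)$ and disappears in time $o(1)$.

From then on, run the flow on the submenus $\{\text{top},0,1\}$ and $\{\text{top},0,2\}$. The omitted prices satisfy $U\le\lambda$, since $\lambda_1\ge1/3$ and $\lambda_2\ge(1-o(1))\varepsilon s_2>s_4$. For firm 1, rung 1 earns $1/4-o(1)$ more than rung 0. So it empties rung 0 in time $O(1)$, which ends the step.

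*Steps $n=2,\dots,58$.* Call the owner of rung $n$ the *mover* and its rival the *stayer*. Interpret rung 59 as the bottom. Apart from top masses, the mover starts with mass $1-o(1)$ on rung $n-2$ and the rest on rung $n$. The stayer uses only rung $n-1$. Run the flow on $\{\text{top},n-2,n\}$ and $\{\text{top},n-1,n+1\}$ until rung $n-2$ is empty.

The mover earns $o(s_n)$ on rung $n-2$ and $(1-o(1))s_n$ on rung $n$. Thus rung $n-2$ drains at rate $(\frac12+o(1))s_n$, or $(1+o(1))s_2$ when $n=2$. The stayer's rung $n+1$ begins to fill only when the mass on rung $n-2$ is $O(\varepsilon)$. The remaining time is then $O(\varepsilon/s_n)$, so it gains mass $o(1)$. This justifies the rates and gives the starting state for the next step.

We check the omitted prices. By (F2), the mover has $\lambda\ge s_n/3$, or $\lambda\ge\varepsilon s_2/2$ when $n=2$. The stayer has $\lambda\ge s_{n+1}/3$, or $\lambda\ge(1-o(1))r$ when $n=58$. These bounds exceed the levels of all lower omitted prices. They also exceed the earnings of the abandoned rungs, which sell only against the rival's top mass and so earn at most $(\frac12+o(1))r$.

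The one exception is firm 1's rung 0 in step 2. It earns $v/2+O(r)$, where $v$ is firm 2's mass on rung 0. But $v$ decreases, and rung 3 enters only when it earns nearly as much as rung 1. Hence $\lambda_1\ge\max\{(\frac34-o(1))v,\ s_3/3\}$, which is larger. So (F1) applies.

For $n\ge3$ the step lasts $(2+o(1))/s_n$, and the stayer earns $(1+o(1))s_{n-1}/s_n$. By (4) on rung $n-1$, the stayer's integral of $\lambda$ is $(1+o(1))s_{n-1}/s_n+O(1)$. The mover's integral is $O(1)$, also when $n=2$.

Firm 1 is the stayer in the 25 steps $n=4,6,\dots,52$, each with $s_{n-1}/s_n\sim\rho$. For firm 2, the only such step is $n=57$. From $t_1$ to the end of step 58, therefore,

$$\int\lambda_1\ge(25-o(1))\rho,\qquad\int\lambda_2=(1+o(1))\rho.\tag{14}$$

By (13), $Z_1$ has hit zero and is $O(\varepsilon^{-3/2})$ from then on. In contrast, $Z_2=(1+o(1))\rho$ at the end of step 58.

*Step 59.* Firm 1 moves from rung 57 to the bottom. It has $\lambda_1=(1+o(1))r$, so the move proceeds at rate $(1+o(1))r$. Firm 2 stays on rung 58. Its bottom enters only in the final $O(\varepsilon^2/r)$ units of time, and gains mass $o(1)$. Firm 1's abandoned rungs earn at most $(\frac12+o(1))r$, and firm 2's earn $o(r)$. They stay empty by (F3). In this step

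$$\int\lambda_2=(1+o(1))\frac{s_{58}}{2r}=(4+o(1))\rho.\tag{15}$$

So $Z_2$ hits zero and is $O(\varepsilon^{-3/2})$ afterwards. However, $\lambda_2\le s_{58}$, so $Z_2\ge\rho/3$ for the first $1/(16r)$ units of time. During that time $Z_1$ gains at least $(a\rho/3-2r)/(16r)=\Omega(\varepsilon^{-3/2})$.

*Step 60.* Firm 2 moves from rung 58 to the bottom at rate $(\frac12+o(1))r$. Both top masses are now $o(r)$, so abandoned rungs stay empty. Over steps 59 and 60, $\int\lambda_1=O(1)$. The final state therefore uses only top and bottom, with $Z_1+Z_2=\Theta(\varepsilon^{-3/2})$. The time since $t_1$ is $(3+o(1))/r$.

*Bounds on $J_i$.* By (13), $J_i(\text{top})=2\int U_i(\text{top})=(4+o(1))\rho$. For any other $y$, the top mass contributes $O(\rho/h)=o(\rho)$, and the remaining mass contributes $O(rt_1)=o(\rho)$ before $t_1$. The contributions after $t_1$ are as follows.

- The bottom gives $O(1)$.
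- Rung $n\le56$ and all higher rungs are empty by the end of step $n+2$. That takes time at most $(4+o(1))/s_{n+2}$, and so gives at most $(4+o(1))\rho$.
- Rung 57 drains linearly in step 59 and gives $(1+o(1))s_{57}/(2r)=(4+o(1))\rho$.
- Rung 58 concerns only $J_1$. It gives at most $(3+o(1))s_{58}/r=(24+o(1))\rho$.

Thus $J_1\le(24+o(1))\rho$ and $J_2\le(4+o(1))\rho$. By (14) and (15), the two integrals of $\lambda$ are at least $(25-o(1))\rho$ and $(5-o(1))\rho$. Each firm earns at least $\rho/2$ as a stayer. ∎

**Stability.** Fix $\varepsilon$ small enough, and extend each flow in Lemma A.2 by one unit of time. Let $t^*$ bound the total duration. In the added unit, all rungs earn less than $r/5$, while $\lambda_i\ge r/3$.

By (F1), a flow starting within $\gamma$ of $\Sigma$ stays within $O(\gamma)$ of one of these flows. For small $\gamma$, its rungs empty in the added unit, so it ends in $\Sigma$. Multiplying (4) by $p(x)$ and summing gives

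$$\int\lambda=\int\langle p,U\rangle-\tfrac12\big[\|p\|_w^2\big]_{\rm start}^{\rm end},$$

so $\int\lambda$ depends continuously on the flow. We can therefore fix $\gamma$ such that, on every such flow, each firm earns at least $\rho/3$ and $\max_yJ_i(y)\le\int\lambda_i-\rho/3$.

**Embedding in the grid.** If both firms start at $c+1/k$ with equal weights, they remain there and each earn $\sigma(c+1/k)/2$. This settles the case $\sigma(c+m/k)=0$. Otherwise rescale profits, absorbing the factor into $\eta$, so that $\sigma(c+m/k)=h$.

Represent each menu level $s$ by the lowest grid price with $\sigma\ge s$. Let $\beta>0$ be a small absolute constant, chosen below.

If the bottom is at most $1/\beta$ steps above cost, (1) gives $\sigma(c+1/k)\ge\beta r$. Staying at $c+1/k$ then earns a constant fraction of $h$, and we are done.

Otherwise, (1) shows that the actual levels lie in $[s,s/(1-\beta)]$. For small $\beta$, the chosen prices are distinct and correctly ordered. Give each firm its menu weights, and give all its other prices weight $\beta/m$. For small $\beta$ the spread is at most $m/(\beta r^2)$.

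Start in $\Sigma$. Prices at most $c$ or above the top never receive mass, because they have $g_t\le0\le\lambda_t$. At most $m$ prices remain, with utilities in $[0,2h]$.

Put $B=2ht^*+1$. Call a state *good* if its menu coordinates are within $\gamma$ of $\Sigma$ and all other scores are at most $B$. For time $t^*$ after a good state, the other scores stay below $2B$. The total mass of those prices is thus at most $2\beta B$.

We claim that if $\beta$, the steps and the noise sums are below some absolute constant, then every good state leads to another within time $t^*+1$. Moreover, each firm's step-weighted profit over this interval is at least $\rho/4$. Here the noise sums are those of Lemma A.1, together with the corresponding sums for realized profit.

Suppose not, and take counterexamples in which these quantities tend to zero. By Lemma A.1, the menu coordinates converge along a subsequence to a menu flow starting within $\gamma$ of $\Sigma$. Stability gives the required return of those coordinates and the required profit.

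It remains to check a price $x$ outside firm $i$'s menu. Let $y$ be the lowest price in the rival's menu with $y\ge x$. Then $\sigma(x)\le\sigma(y)$, so the total earnings of $x$ are at most $J_i(y)+o(1)$, uniformly in $x$. The discrete form of (5) bounds its final score by

$$\max\{B-\rho/3,\ 2ht^*\}+o(1)<B.$$

The final state is good, a contradiction. This proves the claim and fixes $\beta$.

In a window of length $t^*+1$ starting at round $t$, the squared steps sum to $O(\eta_t)$. By the maximal form of Azuma's inequality, the noise bound fails in some window with probability at most $\sum_tO(k)\,e^{-\Omega(\sqrt t/\eta)}$. This is below $0.01$ for small $\eta$.

On the complementary event, the cycles continue forever. A cycle starting at round $t$ has at most $(1+o(1))(t^*+1)/\eta_t$ rounds, and pays each firm at least $\rho/(4\eta_t)$. The lower limit of average profit is thus at least $\rho/(4(t^*+1))$. This is an absolute constant multiple of $h=\sigma(c+m/k)$. ∎

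## B Additional Technical Details

We verify the regret bound for share learners with fixed $\delta$ and $\theta$. With $\lambda_t$ as in Appendix A.1, the update rule and Hoeffding's lemma give

$$\ln\frac{q_{t+1}(x)}{q_t(x)}\ge\eta(g_t(x)-\lambda_t),\qquad\lambda_t\le\langle q_t,g_t\rangle+\frac{\eta k^2}{2\delta^2}+\frac{2|\alpha|}{\eta}.$$

Summing, and using $q_1(x)\ge e^{-K\theta(x)}$, we obtain

$$\sum_{t\le T}\big(g_t(x)-\langle q_t,g_t\rangle\big)\le O(\sqrt T\ln^2T).$$

Given the past and the rival's current price, $g_t$ is an unbiased estimate of the utility vector and is bounded by $k/\delta$. Playing $p_t$ in place of $q_t$ costs at most $2\delta$ per round. By Azuma's inequality, the realized regret is at most $2\delta T+O(\sqrt T\ln^2T)$ with probability $1-o(1)$, uniformly over rivals.
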